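# The Per-User Regret Frontier of Collaborative Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

When users with different action sets learn from a common pool of observations, one user's experiments can spare another the need to experiment. We ask which combinations of worst-case regrets the users can then be guaranteed. At finite horizons, the answer was known only for independent arms with stochastic rewards, and only when all users receive the same guarantee.

We characterize the achievable regret vectors up to one logarithmic factor, for arbitrary finite action sets with linear rewards, in both stochastic and adversarial environments. The characterization is an explicit experimental-design condition, and it covers all targets between $1$ and a constant fraction of the horizon $T$. A single algorithm attains it. An adaptive adversary adds only the familiar $\sqrt T$ term to each user's regret.

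For independent arms, we express the regret of the worst-off user through a gap-weighted makespan of the access graph. The expression is accurate to a factor $O(\sqrt{\log N})$, where $N$ is the number of edges. It shows that the known combinatorial upper and lower bounds can both be polynomially loose.

## 1 Introduction

Systems that learn by experiment often serve several populations at once. Clinics pool their outcomes, although each may prescribe only some treatments. Regional storefronts pool their click data, although each stocks its own catalogue. Such systems combine (i) *restricted access*, since each user may take only some of the actions, with (ii) *shared feedback*, since everyone learns from every observation.

Total regret is a poor summary of these systems, because it hides who pays for exploration. Suppose one user has $K$ arms, and each arm is also available to a separate helper who has a better private option. If the helpers look after themselves, the first user is nearly alone with a large bandit problem. If each helper spends $m$ pulls on the shared arm, it loses about $m$, and the first user can get by with regret about $T/\sqrt m$. Different algorithms thus give incomparable vectors of regrets. The basic question is *which vectors are achievable*.

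Baek and Farias (2024) introduced this model, under the name grouped bandits, and studied its asymptotics. Blanchard and Goyal (2025) studied the worst-off user at a finite horizon, with independent stochastic arms. Their algorithm is minimax optimal within $O(\log^2T)$, and they bound the minimax value by two combinatorial quantities that need not agree. To our knowledge, three questions have remained open: what can be guaranteed for unequal targets, for correlated actions, and for rewards that change over time.

We answer all three in the following model. A bipartite *access graph* says which actions each user may play. In every round each user plays one action and publishes the reward. Mean rewards are linear in a common unknown parameter, which may be fixed or chosen afresh by an adversary.

Three qualitative conclusions follow:

- *Changing rewards cost little.* Any division of the exploration burden that works for stochastic rewards also works against an adversary, up to a logarithm and an unavoidable $\sqrt T$ term.
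- *Overlap counts do not settle the price of help.* The hardest instances may need many distinct reward levels.
- *Collaboration can be made stable.* There is always a regret vector that no coalition can substantially improve by leaving.

### 1.1 Summary of Our Contributions

Let $N$ be the number of edges of the access graph.

1. *A necessary condition.* We define *balanced* regret vectors through a design problem. If any algorithm guarantees regrets $R_u\le T/64$ in stochastic environments, then $64R$ is balanced (Theorem 3).
2. *Exploration via weighted designs.* Given a balanced vector $R\ge1$, our algorithm gives every user regret $O(R_u\log(NT))$ in stochastic environments. An adversary adds $O(T/R_u)$ (Theorem 1). This determines both frontiers up to a logarithmic factor (Corollary 4).
3. *The worst-off user.* For independent arms, a gap-weighted makespan determines the adversarial min–max regret of every access graph within $O(\sqrt{\log N})$ (Theorems 2 and 5). The same holds for stochastic rewards whenever there are at least as many arms as users.
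4. *Separation from earlier bounds.* On some graphs the combinatorial bounds of Blanchard and Goyal are $O(T^{1/2})$ and $\Omega(T^{2/3})$, while the true rate is $T^{7/12}$ (Theorem 6).
5. *Stability.* The cooperative game defined by balanced vectors has a nonempty core (Theorem 7).

All our guarantees are worst-case over the rewards. We do not characterize targets below $1$ or above $T/64$.

## 2 The Linear Setting

### 2.1 System Model

**Access Graph:** There is a finite set $U$ of users and a finite set $\mathcal A\subset\mathbb R^d$ of actions. Without loss of generality $\mathcal A$ spans $\mathbb R^d$. User $u$ may play the actions in $A_u\subseteq\mathcal A$, where $|A_u|\ge2$ and $\bigcup_uA_u=\mathcal A$. An *edge* is a pair $(u,a)$ with $a\in A_u$, and $N=\sum_u|A_u|$.

**Rewards:** Let $\Theta=\{\theta:|\langle a,\theta\rangle|\le1\text{ for all }a\in\mathcal A\}$. In round $t\le T$, the environment uses the past to choose $\theta_t\in\Theta$. For each edge $(u,a)$, it also chooses a distribution on $[-1,1]$ with mean $\langle a,\theta_t\rangle$. Without seeing these choices, each user plays some $X_{u,t}\in A_u$. The rewards $Y_{u,t}$ are drawn independently from the corresponding distributions, and all actions and rewards become public.

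An environment is *stochastic* if $\theta_t$ is a fixed vector $\theta$. Point-mass reward distributions give the usual adversarial bandit model.

**Objective:** The regret of user $u$ is
$$\mathrm{Reg}_u=\max_{a\in A_u}\sum_{t=1}^T\langle a-X_{u,t},\theta_t\rangle .$$
A vector $R=(R_u)_{u\in U}$ is *stochastically achievable* if some algorithm has $\mathbb E\,\mathrm{Reg}_u\le R_u$ for every user in every stochastic environment. It is *adversarially achievable* if this holds in every environment. The algorithm may coordinate the users arbitrarily.

We write $\rho_u=\max\{\langle a-a',\theta\rangle:a,a'\in A_u,\ \theta\in\Theta\}\le2$. The letter $C$ denotes a universal constant, which may change from line to line.

### 2.2 Balanced Regret Vectors

A *profile* $p$ gives each user a distribution $p_u$ on $A_u$. Put
$$\bar p_u=\sum_ap_u(a)\,a,\qquad V(p)=\sum_u\sum_ap_u(a)\,aa^\top .$$
The accuracy with which one round of $p$ measures a direction $c$ is
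$$\sigma_p(c)=\sup\{\langle c,z\rangle:z^\top V(p)z\le1\}.$$
Equivalently,
$$\sigma_p(c)^2=\sup_z\big(2\langle c,z\rangle-z^\top V(p)z\big).\tag{1}$$
This equals $c^\top V(p)^\dagger c$ if $c$ lies in the range of $V(p)$, and is infinite otherwise.

Given $\theta$, let $a_u^*$ be the best action in $A_u$, with ties broken by a fixed order. The *gaps* are $\Delta_u(a)=\langle a_u^*-a,\theta\rangle\in[0,2]$.

**Definition 1 (Balanced vector).** A positive vector $R$ is *balanced* if for every $\theta\in\Theta$ there is a profile $p$ such that
$$\sum_ap_u(a)\Delta_u(a)\le R_u/T\quad\text{for every user }u,\tag{B1}$$
$$\sigma_p(a-a_u^*)\le\sqrt T\,\big(\Delta_u(a)+R_u/T\big)\quad\text{for every edge }(u,a).\tag{B2}$$

Condition (B1) limits what each user pays. Condition (B2) says that the pooled data resolve each user's gaps to the accuracy that user needs. Increasing any coordinate of a balanced vector keeps it balanced.

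### 2.3 Exploration via Weighted Designs

The profile in Definition 1 depends on the unknown $\theta$. Our algorithm instead keeps one weight per edge, which is an optimistic record of that user's regret to that action. It then chooses a profile under which the total weight cannot grow in expectation, whatever $\theta$ is. For weights $w$, learning rates $\eta_u$ and per-round allowances $b_u$, define
$$F_w(p,\theta)=\sum_{(u,a)}w(u,a)\,\eta_u\Big[\langle a-\bar p_u,\theta\rangle+3\eta_u\,\sigma_p(a-\bar p_u)^2-b_u\Big].\tag{2}$$

**Algorithm 1 (JointProd).** The input is a pair $\eta_u,b_u>0$ for each user, with $\eta_u(2+b_u)\le1/4$. Set every weight to $1/N$. In each round $t$:

1. *(Design)* Find a profile $p$ with $\max_{\theta\in\Theta}F_w(p,\theta)\le0$. If there is none, *restart*: halve every $\eta_u$, double every $b_u$, reset the weights to $1/N$, and repeat this step.
2. *(Play)* Each user independently draws $X_{u,t}\sim p_u$.
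3. *(Estimate)* Set $\hat\theta=V(p)^\dagger\sum_uX_{u,t}Y_{u,t}$.
4. *(Update)* Multiply each weight $w(u,a)$ by
$$\max\Big\{1+\eta_u\big(\langle a-\bar p_u,\hat\theta\rangle-b_u\big),\ \tfrac12\Big\}+2\eta_u^2\,\sigma_p(a-\bar p_u)^2 .$$

**Theorem 1.** *Let $R_u\ge1$ for all $u$, and suppose that $\kappa R$ is balanced for some $\kappa\ge1$. Let $J=\lceil\log_2T\rceil+2$, and run JointProd with $\eta_u=1/(54R_u)$ and $b_u=2JR_u/T$. For any $\delta\in(0,1)$, with probability at least $1-\delta$, all users simultaneously satisfy*
$$\mathrm{Reg}_u\le C\kappa R_u\ln\frac{NT}{\delta}+\frac{\rho_u^2\,T}{R_u}.$$
*In a stochastic environment, the same holds without the last term.*

**Remarks:**

- The algorithm does not know $\kappa$. A designer need only say in what proportions the users should bear regret, and the restarts find the scale.
- The multiplicative loss has no polynomial dependence on the dimension, the number of users or the spread of the targets.
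- The design step is a semidefinite program of size polynomial in $N$ and $d$. The maximum over $\Theta$ is removed by linear-programming duality, and $\sigma_p^2$ is represented by a Schur complement. Accepting a profile whose value is at most $1/T$ times the total weight changes only the constants.
- The profile is a function of the public history, so no shared randomness is needed.

*Proof Outline:* We apply Definition 1 to $\theta,\theta/2,\theta/4,\ldots$ and mix the resulting profiles. Under the mixture, the variance of each comparison grows only linearly with its gap, which makes every bracket in (2) nonpositive. The minimax theorem then gives one profile that works for all $\theta$. The total weight is therefore a supermartingale, while a large regret would force some weight to be large. The full proof is in Section 7.2. ∎

## 3 The Independent-Arms Setting

### 3.1 System Model

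Now let the actions be the coordinate vectors of $\mathbb R^K$, which we call arms. Then $\Theta=[-1,1]^K$ and $\rho_u=2$. Writing $P_i=\sum_up_u(i)$, we have
$$\sigma_p(e_i-e_j)^2=1/P_i+1/P_j\qquad(i\ne j).$$
Theorem 1 applies as it stands. For the worst-off user we can give a sharper and more concrete answer.

### 3.2 Exploration via Gap-Weighted Semi-Matchings

A *fractional semi-matching* assigns numbers $x_{ui}\ge0$ to the edges so that $\sum_ux_{ui}=1$ for every arm $i$. The *makespan* of the access graph $G$ is $d^*(G)=\min_x\max_u\sum_ix_{ui}$. Using a balanced semi-matching as an exploration schedule is a technique of Banerjee et al. (2014). Here the schedule must also reflect how much each pull costs the user who makes it.

**Definition 2 (Gap-weighted makespan).** Call $\theta\in[-1,1]^K$ *tight* if every arm has gap zero for at least one of its users. Define
$$D_G(\varepsilon)=\sup_{\theta\text{ tight}}\ \min_x\ \max_u\sum_{i\in A_u}x_{ui}\Big(1+\frac{\Delta_u(i)}{\varepsilon}\Big),$$
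$$R_G(T)=T\cdot\inf\big\{\varepsilon\ge T^{-1/2}:D_G(\varepsilon)\le T\varepsilon^2\big\}.$$

**Theorem 2.** *For every $G$ and $T$, JointProd with suitable parameters satisfies, in every environment,*
$$\mathbb E\max_u\mathrm{Reg}_u\le C\sqrt{\ln N}\;R_G(T).$$

**Remarks:**

- The function $D_G$ is nonincreasing, and $d^*(G)\le D_G(\varepsilon)\le(1+2/\varepsilon)\,d^*(G)$. For graphs of constant makespan, $R_G(T)$ therefore lies between $\sqrt T$ and $O(T^{2/3})$.
- Assigning each arm to a user for whom it is optimal gives $D_G(\varepsilon)\le\max_u|A_u|$. This recovers the rate of learning alone.
- The factor $\sqrt{\ln N}$ cannot be removed. The complete graph with $K$ users and $K$ arms has $R_G(T)=\sqrt T$. Yet for large $T$, an adversary forces regret $\Omega(\sqrt{T\ln K})$ even with full information (Cesa-Bianchi and Lugosi 2006).

*Proof Outline:* Given $\theta$, raise each arm until it ties for best for some user, and take an optimal semi-matching for this tight vector. Then reduce each arm's sampling rate in inverse proportion to how far it was raised. The resulting profile replaces the mixture used for Theorem 1. See Section 7.3. ∎

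## 4 Converse Results

We first give bounds that hold for all algorithms. We then compare them with the earlier combinatorial bounds.

**Lower Bounds:** Balance is necessary even for stochastic rewards.

**Theorem 3.** *If $R$ is stochastically achievable and $0<R_u\le T/64$ for all $u$, then $64R$ is balanced. If $R$ is adversarially achievable, then $R_u\ge\rho_u\sqrt{T/8}$ for all $u$.*

**Corollary 4.** *Let $1\le R_u\le T/64$ for all $u$. If $R$ is stochastically achievable, then JointProd, tuned as in Theorem 1, has*
$$\mathbb E\max_u\frac{\mathrm{Reg}_u}{R_u}\le C\ln(NT)$$
*in every stochastic environment. If in addition $R_u\ge\rho_u\sqrt{T/8}$ for all $u$, the bound holds in every environment. In particular, it does so whenever $R$ is adversarially achievable.*

Up to a logarithm, then, the stochastically achievable vectors are the balanced ones. The adversarially achievable vectors are the balanced ones with $R_u\gtrsim\rho_u\sqrt T$.

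**Theorem 5.** *Consider independent arms. Suppose that $(R,\dots,R)$ is adversarially achievable, or that it is stochastically achievable and $d^*(G)\ge1$. Then $R\ge\min\{R_G(T),T\}/320$.*

The condition $d^*(G)\ge1$ holds whenever $K\ge|U|$.

**Negative Results:** For a nonempty set $S$ of arms, call $U'\subseteq U$ a *cover* if $S\subseteq A(U'):=\bigcup_{v\in U'}A_v$. Blanchard and Goyal (2025) define
$$H_1(S)=\frac{|\{u:A_u\cap S\ne\emptyset\}|}{|S|},\qquad H_2^-(S)=\min_{\text{covers }U'}\frac{|U'|}{|S|},$$
$$H_2^+(S)=\min_{\text{covers }U'}\frac{|\{u:A_u\cap S\ne\emptyset,\ A_u\subseteq A(U')\}|}{|S|},$$
and $H^\pm=\min_S\big(H_1(S)+H_2^\pm(S)^{3/2}\sqrt T\big)$. They show that, up to constants, the stochastic min–max regret lies between $\min\{T,T^{2/3}(H^+)^{-1/3}\}$ and $T^{2/3}(H^-)^{-1/3}\log T$. Neither bound is tight in general.

**Theorem 6.** *For infinitely many $T$ there is a graph $G$ of size polynomial in $T$, with $d^*(G)=1$, such that*
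$$T^{2/3}(H^+)^{-1/3}=O(T^{1/2}),\qquad R_G(T)=\Theta(T^{7/12}),\qquad T^{2/3}(H^-)^{-1/3}=\Omega(T^{2/3}).$$

### 4.1 Proof Outlines of Converse Results

For Theorem 3, we run the given algorithm on $\theta/64$ and take its average play as the profile. If (B2) fails, two nearby parameters are hard to distinguish but require different behavior from some user. Theorem 5 converts this profile into a semi-matching. Theorem 6 uses a chain of nested action sets with $T^{1/4}$ reward levels, on which nearby helpers are cheap but scarce and distant helpers are plentiful but expensive. Appendix A has the details.

## 5 Discussion and Extensions

### 5.1 Stability Against Coalitions

A coalition $S\subseteq U$ could leave the pool and solve the stand-alone problem with action sets $(A_u)_{u\in S}$. Some point on the frontier gives no coalition much reason to do so.

**Theorem 7.** *There is a balanced vector $R^\circ\ge1$ with the following property. No nonempty coalition $S$ can, in its stand-alone problem, stochastically achieve regrets $R'_u$ with $1\le R'_u<\min\{R_u^\circ,T\}/64$ for all $u\in S$.*

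By Theorem 1, JointProd attains $R^\circ$ up to a logarithm in stochastic environments. Theorem 7 is proved in Appendix B.

### 5.2 More General Access Models

**Random Arrivals:** Suppose that one user arrives per round, independently of everything else, and that it is user $u$ with known probability $\pi_u\ge1/T$. Every user names an action, but only the arriving user plays. Define $\mathrm{Reg}_u$ from the named actions. Against any fixed action, the expected regret actually incurred is then $\pi_u$ times that of the named actions.

Theorems 1 and 3 continue to hold with $V(p)=\sum_u\pi_u\sum_ap_u(a)aa^\top$, where $\hat\theta$ uses the single observation. Two steps need comment. In (3) below, bound the variance by the second moment. In Appendix A.1, use $\pi_uT\ge1$ to find an action with $|\langle a,\zeta\rangle|\le1/16$.

**Changing Action Sets:** Suppose the sets $A_u$ are announced anew in each round, and user $u$ competes with a finite policy class $\Pi_u$. Keep one weight per user and policy. Lemmas 2 and 3 use the action sets only one round at a time. Hence, if $\kappa R$ is balanced for every round's sets, the adversarial bound of Theorem 1 holds with $N=\sum_u|\Pi_u|$ and $\rho_u=2$.

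## 6 Related Work

**Sharing the Cost of Exploration:** Raghavan et al. (2018) and Jung et al. (2020) show that exploration can burden users very unevenly. Baek and Farias (2024) study a bargaining solution in the asymptotic regime. The closest work is Blanchard and Goyal (2025), whose algorithm schedules exploration through a gap-weighted linear program closely related to the inner problem in Definition 2. They also prove instance-dependent bounds, which we do not pursue. We treat unequal targets, linear structure and adversarial rewards. In their bounded-reward setting, with $d^*(G)\ge1$, we also reduce the minimax gap from $\log^2T$ to $\sqrt{\log N}$. Banerjee et al. (2014) relate the worst user's competitive ratio to the unweighted makespan in a model where one view reveals an item's value.

**Cooperative Bandits:** Work on agents with different arm sets mostly bounds the total regret (Yang et al. 2022, Makridis and Charalambous 2026). Work on adversarial cooperation mostly assumes a common arm set and studies limited communication (Cesa-Bianchi et al. 2016, Bar-On and Mansour 2019, Qiu et al. 2026).

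**Single-Learner Characterizations:** Lattimore (2015) describes the frontier of one learner's regrets to different arms. Kocák and Carpentier (2023) characterize finite-horizon regret for feedback graphs. Foster et al. (2022) show that convex model classes have essentially the same complexity in stochastic and adversarial settings. Each of these results concerns one learner's rewards, whereas we must control many users' rewards at different scales.

**Techniques:** Conditions like (B2) appear in the asymptotic allocation problems of Graves and Lai (1997) and Lattimore and Szepesvári (2017). Our design step is a form of exploration by optimisation (Lattimore and Szepesvári 2020), applied to a vector payoff in the manner of Blackwell (1956). The update builds on Prod with multiple learning rates (Cesa-Bianchi et al. 2007, Gaillard et al. 2014) and on the optimistic bias of Exp3.P (Auer et al. 2002). Making variance proportional to the gap follows Abe and Long (1999) and Agarwal et al. (2014). Shrinking $\theta$ toward the origin resembles localization for convex classes in Foster et al. (2021).

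## 7 Proofs of Regret Guarantees

A *phase* is a stretch of rounds between restarts. Restarts preserve the condition $\eta_u(2+b_u)\le1/4$. For the profile $p$ used in round $t$, write
$$r_t(u,a)=\langle a-\bar p_u,\theta_t\rangle,\qquad\text{so that }|r_t(u,a)|\le\rho_u\le2 .$$
We use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $x$ with probability at most $1/x$.

### 7.1 Preliminary Lemmas

The first lemma explains the update rule. It requires only a variance bound.

**Lemma 1.** *Let $Z$ have mean $m\ge-1/4$ and variance at most $s$. Put $M=\max\{1+Z,1/2\}+2s$. Then*
$$\mathbb EM\le1+m+3s\qquad\text{and}\qquad\mathbb E\frac{1+m}{M}\le1 .$$

*Proof.* We have $M=1+Z+2s+(-\tfrac12-Z)_+$. Since $-\tfrac12-Z\le(m-Z)-\tfrac14\le(m-Z)^2$, the mean $g=\mathbb EM$ satisfies
$$1+m+2s\le g\le1+m+3s.$$
Next, $M\ge1/2$, and $\operatorname{Var}M\le s$ because $M$ is a $1$-Lipschitz function of $Z$. Taking expectations in the identity
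$$\frac1M=\frac1g-\frac{M-g}{g^2}+\frac{(M-g)^2}{g^2M}$$
gives $\mathbb E[1/M]\le(g+2s)/g^2$. Multiplying by $1+m\le g-2s$ proves the second claim. ∎

**Lemma 2.** *Fix $j$, and let $I$ be the set of rounds in the $j$-th phase, which has parameters $(\eta,b)$. With probability at least $1-\delta$, every edge satisfies*
$$\sum_{t\in I}r_t(u,a)\le\frac{2\ln(2N/\delta)}{\eta_u}+\frac32Tb_u+2\eta_u\sum_{t\in I}r_t(u,a)^2 .$$

*Proof.* Consider a round $t\in I$, and condition on the past and on the environment's choices for that round. Fix an edge, and put $c=a-\bar p_u$ and $V=V(p)$. All weights are positive and $F_w$ is finite, so $c$ lies in the range of $V$. Hence
$$\mathbb E\langle c,\hat\theta\rangle=c^\top V^\dagger V\theta_t=r_t(u,a).$$
The pairs $(X_{v,t},Y_{v,t})$ are independent across users and $|Y_{v,t}|\le1$, so
$$\operatorname{Var}\langle c,\hat\theta\rangle\le\sum_v\mathbb E\,(c^\top V^\dagger X_{v,t})^2=c^\top V^\dagger c=\sigma_p(c)^2.\tag{3}$$
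Lemma 1 therefore applies to the update factor $M_t(u,a)$, with $m_t=\eta_u(r_t(u,a)-b_u)\in[-\frac14,\frac14]$ and $s=\eta_u^2\sigma_p(c)^2$.

By its first inequality, the expected increase of the total weight is at most $F_w(p,\theta_t)\le0$. The total weight starts the phase at $1$, so it stays at most $2/\delta$ except with probability $\delta/2$. On this event, $\prod_{t\in I}M_t(u,a)\le2N/\delta$ for every edge.

By its second inequality, the running product of $(1+m_t)/M_t(u,a)$ is a supermartingale. These products stay at most $2N/\delta$ for all edges, except with probability $\delta/2$.

Together, the two bounds give $\sum_{t\in I}\ln(1+m_t)\le2\ln(2N/\delta)$. Finally,
$$\ln(1+m_t)\ge m_t-m_t^2\ge\eta_u\big(r_t(u,a)-b_u\big)-2\eta_u^2r_t(u,a)^2-2\eta_u^2b_u^2 .$$
Rearranging and using $2\eta_ub_u\le1/2$ proves the lemma. ∎

**Lemma 3.** *Let $\beta_u,\gamma_u>0$. Suppose that for every $\theta\in\Theta$ there is a profile $p$ with*
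$$\sum_ap_u(a)\Delta_u(a)\le\beta_u,\qquad\sigma_p(a-a_u^*)^2\le\gamma_u\big(\Delta_u(a)+\beta_u\big)\tag{4}$$
*for all users and edges. If $\eta_u\le1/(6\gamma_u)$ and $b_u\ge4\beta_u$ for all $u$, then the design step succeeds for all positive weights.*

*Proof.* Fix $\theta$, take $p$ as in (4), and let $\bar\Delta_u=\sum_ap_u(a)\Delta_u(a)$. By convexity of $c\mapsto\sigma_p(c)^2$,
$$\sigma_p(a-\bar p_u)^2\le2\sigma_p(a-a_u^*)^2+2\sum_{a'}p_u(a')\,\sigma_p(a'-a_u^*)^2\le2\gamma_u\big(\Delta_u(a)+\bar\Delta_u+2\beta_u\big).$$
Also $\langle a-\bar p_u,\theta\rangle=\bar\Delta_u-\Delta_u(a)$. Each bracket in (2) is thus at most $2\bar\Delta_u+2\beta_u-b_u\le0$, and so $F_w(p,\theta)\le0$.

It remains to exchange the quantifiers. Let $Q(p)$ be the sum of the $\sigma_p^2$ terms in (2), and let $W$ be the total weight. By (1), $Q$ is convex and lower semicontinuous in $p$. The other terms of $F_w$ are affine in each argument, and their sum has absolute value at most $W/4$.

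All the profiles found above therefore lie in the compact convex set $\mathcal P=\{p:Q(p)\le W\}$, on which $F_w$ is finite. The set $\Theta$ is also compact and convex. Sion's (1958) minimax theorem gives
$$\min_{p\in\mathcal P}\max_{\theta\in\Theta}F_w(p,\theta)=\max_{\theta\in\Theta}\min_{p\in\mathcal P}F_w(p,\theta)\le0 .\qquad∎$$

### 7.2 Performance Analysis: Linear Setting

Condition (B2) lets the variance grow quadratically with the gap, whereas (4) requires linear growth. The next lemma passes from one to the other.

**Lemma 4.** *If $R\ge1$ is balanced, then the hypothesis (4) holds with $\gamma_u=9R_u$ and $\beta_u=JR_u/(2T)$.*

*Proof.* Fix $\theta$ and write $\varepsilon_u=R_u/T$, so that $\varepsilon_u\le\beta_u$. For each $s\in\{1,\frac12,\dots,2^{-(J-1)}\}$, the vector $s\theta$ lies in $\Theta$. It has the same best actions as $\theta$, and its gaps are $s\Delta_u(a)$. Let $p^s$ be the profile that Definition 1 provides for $s\theta$.

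Let $p_u$ follow $p^s_u$ with probability $s/2$ for each $s$, and play $a_u^*$ with the remaining probability. By (B1), each scale contributes at most $\varepsilon_u/2$ to $\sum_ap_u(a)\Delta_u(a)$. This proves the first part of (4).

For every $s$ we have $V(p)\succeq(s/2)V(p^s)$. Writing $\Delta=\Delta_u(a)$, condition (B2) gives
$$\sigma_p(a-a_u^*)^2\le\frac{2T}{s}\,(s\Delta+\varepsilon_u)^2 .$$
If $\Delta\le\varepsilon_u$, take $s=1$ to obtain the bound $4R_u(\Delta+\varepsilon_u)$. Otherwise $1/(2T)\le\varepsilon_u/\Delta<1$, so some scale has $y:=s\Delta/\varepsilon_u\in(\frac12,1]$. That scale gives the bound $2R_u\Delta(1+y)^2/y\le9R_u\Delta$. ∎

*Proof of Theorem 1.* Since $\mathrm{Reg}_u\le2T$, we may assume $\kappa\le T$. Write $\Lambda=\ln(NT/\delta)$, and note that $J\le C\Lambda$.

After $j$ restarts, the parameters are those associated with the target $2^jR$. Once $2^j\ge\kappa$ this target is balanced, and Lemmas 3 and 4 rule out a further restart. So there are at most $J$ phases, and their multipliers $2^j$ sum to at most $4\kappa$. Apply Lemma 2 to each phase with failure probability $\delta/(2J)$, and add. With probability at least $1-\delta/2$, every edge satisfies
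$$\sum_{t=1}^Tr_t(u,a)\le C\kappa R_u\Lambda+\frac1{27R_u}\sum_{t=1}^Tr_t(u,a)^2.\tag{5}$$

*General environments.* The last term of (5) is at most $\rho_u^2T/(27R_u)$. The martingale differences $\langle\bar p_u-X_{u,t},\theta_t\rangle$ have conditional range at most $\rho_u$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/2$, for every user their sum is at most
$$\rho_u\sqrt{\tfrac T2\ln\tfrac{2N}\delta}\le\frac{\rho_u^2T}{2R_u}+CR_u\Lambda .$$
Adding this to (5) proves the first claim.

*Stochastic environments.* Take $a=a_u^*$, so that $r_t:=r_t(u,a_u^*)\in[0,2]$. Then $r_t^2\le2r_t$, and (5) gives $\sum_tr_t\le C\kappa R_u\Lambda$.

The variable $\xi_t=\Delta_u(X_{u,t})/2$ lies in $[0,1]$ and has conditional mean $r_t/2$. Since $e^x\le1+2x$ on $[0,1]$, the process $\exp\sum_t(\xi_t-r_t)$ is a supermartingale. Hence, with probability at least $1-\delta/2$, every user has
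$$\mathrm{Reg}_u=2\sum_t\xi_t\le2\sum_tr_t+2\ln(2N/\delta).\qquad∎$$

### 7.3 Performance Analysis: Independent-Arms Setting

*Proof of Theorem 2.* Choose $\varepsilon_0\le2R_G(T)/T$ such that $D:=T\varepsilon_0^2\ge\max\{1,D_G(\varepsilon_0)\}$. Let $\varepsilon=\varepsilon_0\sqrt{\ln(2N)}$, so that $D_G(\varepsilon)\le D$. We must show that the expected maximum regret is at most $CT\varepsilon$, so we may assume $\varepsilon\le1$.

Fix $\theta$, and let $g_i=\min_{u:\,i\in A_u}\Delta_u(i)$. The vector $\theta'=\theta+g$ lies in $[-1,1]^K$ and leaves every user's best value unchanged. It is tight, with gaps $\Delta'_u(i)=\Delta_u(i)-g_i$. Take a fractional semi-matching $x$ with $\sum_ix_{ui}(1+\Delta_u'(i)/\varepsilon)\le D$ for all $u$.

Let user $u$ play arm $i$ with probability
$$y_{ui}=\frac{x_{ui}}{D}\cdot\frac{\varepsilon}{g_i+\varepsilon},$$
and add the remaining probability to $a_u^*$. This is possible because $\sum_iy_{ui}\le1$. The user's expected gap is
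$$\sum_iy_{ui}\big(\Delta'_u(i)+g_i\big)\le\frac1D\sum_ix_{ui}\big(\Delta'_u(i)+\varepsilon\big)\le\varepsilon .$$
Moreover, $1/P_i\le(D/\varepsilon)(g_i+\varepsilon)$ for every arm. Since $g_i\le\Delta_u(i)$, and $g$ vanishes on each user's best arm,
$$\sigma_p(e_i-a_u^*)^2\le(D/\varepsilon)\big(\Delta_u(i)+2\varepsilon\big).$$
Thus (4) holds with $\gamma_u=D/\varepsilon$ and $\beta_u=2\varepsilon$.

Run JointProd with $\eta_u=\varepsilon/(40D)$ and $b_u=8\varepsilon$, which satisfy $\eta_u(2+b_u)\le1/4$. By Lemma 3 it never restarts. Lemma 2 and the Azuma–Hoeffding inequality give, with probability at least $1-2\delta$,
$$\max_u\mathrm{Reg}_u\le\frac{80D}{\varepsilon}\ln\frac{2N}\delta+13T\varepsilon+\sqrt{2T\ln\frac N\delta}\le CT\varepsilon\Big(1+\ln\frac1\delta\Big).$$
The last step uses $D/\varepsilon=T\varepsilon/\ln(2N)$ and $\sqrt T\le T\varepsilon_0$. Integrating over $\delta$ completes the proof. ∎

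## Appendix A: Converse Results

### A.1 Lower Bound: Necessity of Balance

*Proof of Theorem 3.* We use stochastic environments with rewards in $\{-1,1\}$. Fix $\theta\in\Theta$, with best actions $a_u^*$ and gaps $\Delta_u$. Run an algorithm achieving $R$ on $\theta_0=\theta/64$, and let $p_u(a)$ be the expected fraction of rounds in which $u$ plays $a$. The regret guarantee at $\theta_0$ is exactly (B1) for the vector $64R$.

Put $h_u(a)=\Delta_u(a)/64+R_u/T\in(0,3/64]$. Suppose that (B2) fails for $64R$. Then there is a vector $z$ with $Tz^\top V(p)z\le1$ and
$$\lambda:=\max_{(v,a')}\frac{|\langle a'-a_v^*,z\rangle|}{h_v(a')}>64 .$$
Let the edge $(u,a)$ attain this maximum. Set $\zeta=\pm4z/\lambda$, with the sign chosen so that $\langle a-a_u^*,\zeta\rangle=4h_u(a)$. Then
$$T\zeta^\top V(p)\zeta\le\frac1{256},\qquad|\langle a'-a_v^*,\zeta\rangle|\le\frac{12}{64}\quad\text{for every edge }(v,a').$$

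*The parameters $\theta_\pm=\theta_0\pm\zeta$ are valid.* By the first inequality, each user has some action $a''$ with $|\langle a'',\zeta\rangle|\le1/16$. By the second, every action $a'$ then has $|\langle a',\zeta\rangle|\le28/64$. So all mean rewards under $\theta_\pm$ lie in $[-\frac12,\frac12]$.

*They are hard to distinguish.* Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the laws of the full history. For $\pm1$ variables with means $m,m'\in[-\frac12,\frac12]$, the Kullback–Leibler divergence is at most $(m-m')^2/(1-m'^2)\le\frac43(m-m')^2$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\pm)\le\tfrac43\,T\zeta^\top V(p)\zeta\le\tfrac1{192}.$$
By Pinsker's inequality and the triangle inequality, $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/8$.

*User $u$ cannot do well under both.* For any history, let $\bar X$ be the average action of $u$, and let $\mathrm{Reg}^\pm\ge0$ be its regret evaluated under $\theta_\pm$. Then
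$$\frac{\mathrm{Reg}^++\mathrm{Reg}^-}{T}\ge\langle a-\bar X,\theta_+\rangle+\langle a_u^*-\bar X,\theta_-\rangle=4h_u(a)-\frac{\Delta_u(a)}{64}+2\langle a_u^*-\bar X,\theta_0\rangle\ge\frac{3R_u}{T}.$$
Integrating against $\min\{\mathbb P_+,\mathbb P_-\}$ gives
$$2R_u\ge\mathbb E_+\mathrm{Reg}^++\mathbb E_-\mathrm{Reg}^-\ge\tfrac78\cdot3R_u ,$$
a contradiction. Hence $64R$ is balanced.

For the second claim, choose $a,a'\in A_u$ and $\theta\in\Theta$ with $\langle a-a',\theta\rangle=\rho_u$. Let $\theta_t=s_t\theta$ for independent uniform signs $s_t$. The user's expected reward is zero. The better of $a$ and $a'$ in hindsight earns $\frac{\rho_u}2\mathbb E|\sum_ts_t|\ge\rho_u\sqrt{T/8}$ in expectation, by Khintchine's inequality. ∎

*Proof of Corollary 4.* By Theorem 3, we may apply Theorem 1 with $\kappa=64$ and $\delta=1/T$. The failure event contributes at most $2$ to the expectation. If $R_u\ge\rho_u\sqrt{T/8}$, then the extra term satisfies $\rho_u^2T/R_u\le8R_u$. ∎

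### A.2 Lower Bound: The Gap-Weighted Makespan

*Proof of Theorem 5.* We may assume $0<R\le T/64$. Put $\varepsilon=64R/T$. By Theorem 3, the constant vector $T\varepsilon$ is balanced.

First we show that $T\varepsilon^2\ge1$. In the adversarial case this follows from $R\ge\sqrt{T/2}$. In the stochastic case, apply (B2) at $\theta=0$. Every user has at least two arms, so $1/P_i\le T\varepsilon^2$ for every arm. The semi-matching $x_{ui}=p_u(i)/P_i$ then shows that $1\le d^*(G)\le T\varepsilon^2$.

Now let $\theta$ be tight, and let $p$ satisfy (B1) and (B2). Given an arm $i$, take a user $u$ with $\Delta_u(i)=0$. There are three cases:

- If $i\ne a_u^*$, then (B2) gives $1/P_i\le T\varepsilon^2$.
- If $i=a_u^*$ and another arm of $u$ has gap at most $2\varepsilon$, then (B2) gives $1/P_i\le9T\varepsilon^2$.
- Otherwise (B1) gives $p_u(i)\ge1/2$, so $1/P_i\le2\le2T\varepsilon^2$.

The semi-matching $x_{ui}=p_u(i)/P_i$ therefore satisfies, for every user,
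$$\sum_ix_{ui}\Big(1+\frac{\Delta_u(i)}\varepsilon\Big)\le9T\varepsilon^2\sum_ip_u(i)\Big(1+\frac{\Delta_u(i)}\varepsilon\Big)\le18T\varepsilon^2 .$$
Thus $D_G(5\varepsilon)\le D_G(\varepsilon)\le T(5\varepsilon)^2$, and $R_G(T)\le5T\varepsilon=320R$. ∎

### A.3 Negative Result: Looseness of the Earlier Bounds

*Proof of Theorem 6.* Let $L\ge2$ be even and let $T=L^4$. The graph $G$ has two components.

The arms of $G_1$ are listed in the order $B_1,c_1,B_2,c_2,\dots,B_L,c_L$, where each block $B_j$ has $L$ arms and each $c_j$ is a single arm. We call $B_j\cup\{c_j\}$ level $j$. Every user of $G_1$ has access to a prefix of this list:

- for each $j$, one *owner* has the prefix ending with $B_j$;
- for each $j$, $L$ *helpers* of level $j$ have the prefix ending with $c_j$;
- $L^3$ further users have the whole list.

The component $G_2$ is complete, with $L^2$ users and $L^2$ arms. We have $d^*(G_1)\le(L+1)/L^2\le2/L$ and $d^*(G_2)=1$, so $d^*(G)=1$.

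*The value of $R_G(T)$.* Let $\varepsilon_0=L^{-5/3}$, so that $T\varepsilon_0=T^{7/12}$ and $T\varepsilon_0^2=L^{2/3}$. A tight vector is constant on $G_2$. Hence
$$D_G(\varepsilon_0)\le\max\{1,(2/L)(3/\varepsilon_0)\}=6T\varepsilon_0^2,$$
which gives $R_G(T)\le3T^{7/12}$.

For the other direction, give mean $(2j-1)/(2L)$ to the arms of $B_j$, mean $j/L$ to $c_j$, and mean $0$ to the arms of $G_2$. This vector is tight. Consider the $L^2/2$ arms in $B_1,\dots,B_{L/2}$. Their gaps are at least $1/(2L)$ for any helper, and at least $1/2$ for the $L^3$ further users.

Suppose that all weighted loads are at most $D$. The total amount of these arms assigned to one user is then at most $D$ for an owner, $2L\varepsilon_0D$ for a helper, and $2\varepsilon_0D$ for a further user. Therefore
$$L^2/2\le D\,(L+4L^3\varepsilon_0)\le5L^{4/3}D .$$
This shows $D_G(\varepsilon_0)\ge T\varepsilon_0^2/10$. By monotonicity, $D_G(\varepsilon)>T\varepsilon^2$ for all $\varepsilon\le\varepsilon_0/4$, so $R_G(T)\ge T^{7/12}/4$.

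*The value of $H^-$.* Taking $S$ to be the arms of $G_2$ gives $H^-\le1+L^{-3}\sqrt T\le2$.

*The value of $H^+$.* Given $S$, let $S'$ be the larger of its parts in the two components, so that $|S|\le2|S'|$.

- If $S'$ lies in $G_2$, every cover contains a user of $G_2$. All $L^2$ users of $G_2$ are then counted, and $H_2^+(S)\ge1/2$.
- If $S'$ lies in one block $B_j$, then $H_1(S)\ge L^3/(2L)=\sqrt T/2$.
- If $S'$ lies in one level $j$ and contains $c_j$, the $L$ helpers of that level are counted for every cover. Hence $H_2^+(S)\ge1/3$.
- Otherwise the first and last arms of $S'$ lie in levels $j<j'$. The $L(j'-j)$ helpers of levels $j,\dots,j'-1$ are counted for every cover, while $|S'|\le(j'-j+1)(L+1)\le3L(j'-j)$. Hence $H_2^+(S)\ge1/6$.

It follows that $H^+=\Omega(\sqrt T)$, and so $T^{2/3}(H^+)^{-1/3}=O(\sqrt T)$. ∎

## Appendix B: Stability Against Coalitions

We use the theorem of Scarf (1967), stated here for costs. Suppose each nonempty $S\subseteq U$ has a set $\mathcal F_S\subseteq\mathbb R^S$ that is nonempty, closed, bounded below and closed under increasing coordinates. Suppose also that $R\in\mathcal F_U$ whenever there are weights $\lambda_S\ge0$ such that

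- $\sum_{S\ni u}\lambda_S=1$ for every $u$, and
- $R|_S\in\mathcal F_S$ for every $S$ with $\lambda_S>0$.

Then there is a vector $R^\circ\in\mathcal F_U$ such that no coalition $S$ has an $R'\in\mathcal F_S$ with $R'_u<R_u^\circ$ for all $u\in S$.

*Proof of Theorem 7.* Let $\mathcal F_S$ be the set of vectors in $[1,\infty)^S$ that are balanced for the stand-alone problem of $S$. This set is bounded below and closed under increasing coordinates. The uniform profile shows that it contains all sufficiently large vectors. It is closed because the set of profiles is compact and $\sigma_p$ is lower semicontinuous in $p$.

Let $R$ and $(\lambda_S)$ satisfy the two conditions above, and fix $\theta\in\Theta$. This $\theta$ is also a valid parameter for each stand-alone problem. For each $S$ with $\lambda_S>0$, take a profile $p^S$ on $S$ satisfying (B1) and (B2), and put $p_u=\sum_{S\ni u}\lambda_Sp_u^S$.

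Condition (B1) holds for $p$ by averaging. For every user $u$,
$$V(p)=\sum_S\lambda_SV(p^S)\succeq\sum_{S\ni u}\lambda_SV(p^S).$$
By (1), $\sigma_p(c)^2\le\sum_{S\ni u}\lambda_S\,\sigma_{p^S}(c)^2$ for every $c$, which gives (B2). Thus $R\in\mathcal F_U$, and Scarf's theorem provides $R^\circ$.

Finally, suppose a coalition $S$ could achieve a vector $R'$ as in the statement. Theorem 3 would give $64R'\in\mathcal F_S$, with $64R'_u<R_u^\circ$ for all $u\in S$. This contradicts the choice of $R^\circ$. ∎
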